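# THE WORST-CASE TRADE-OFF BETWEEN SIZE AND INTEGER VARIABLES IN FORMULATIONS OF MIXED 0-1 PROGRAMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Lift-and-project removes a 0-1 variable from a mixed 0-1 program at the price of doubling its size. We show that this rate cannot be improved in the worst case, even with general integer variables. We construct mixed 0-1 sets with $p$ 0-1 variables and polynomially many constraints such that every exact formulation of the convex hull with $q$ integer variables has size at least $2^{p-q}/p^{O(1)}$. The formulation may contain linear matrix inequalities, counted by their order, and arbitrary convex constraints on at most $p$ variables each. Lift-and-project attains this bound for every $q\le p$, up to a polynomial factor.

For each fixed $\epsilon>0$ we obtain the bound $2^{(1-\epsilon)p-q}$ for certain stable set and facility location polytopes. For mixed integer linear formulations we obtain it for 0-1 polynomial optimization of degree four and, if the integer variables are 0-1, for maximum cut. In particular, the cut polytope on $n$ nodes has linear extension complexity $2^{n-o(n)}$.

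**Key Words:** Lift-and-project, mixed 0-1 programming, extended formulations, semidefinite programming, integer centerpoints.

## 1 Introduction

In a mixed 0-1 program, integer variables can be traded for constraints. The lift-and-project procedure of Balas, Ceria and Cornuéjols [BCC93], which goes back to disjunctive programming [B79], does this one variable at a time, and each step doubles the formulation. A problem with $p$ 0-1 variables and $m$ constraints thus becomes one with $q$ 0-1 variables and $2^{p-q}m$ constraints, with the same optimal value for every linear objective. Richer devices are available: matrix inequalities as in Lovász and Schrijver [LS91], other conic constraints, and general integer variables. It is natural to ask whether some combination of them gives a better rate.

For formulations without integer variables, exponential lower bounds are known. Fiorini et al. [FMPTW15] proved one for linear formulations of the cut polytope, and Kaibel and Weltge [KW15] obtained the base $3/2$. Fawzi and Parrilo [FP13] treated matrix inequalities of bounded order. Lee, Raghavendra and Steurer [LRS15] gave superpolynomial bounds for general semidefinite formulations, and nearly exponential [KL26] and exponential [EL26] bounds have followed. None of these bounds reaches the base 2.

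Counting arguments give 0-1 polytopes in $\mathbb R^n$ that need linear size about $2^{n/2}$ [R13] and semidefinite size about $2^{n/4}$ [BDP15]. Kwan, Sauermann and Zhao [KSZ22] found polytopes with $N$ vertices in dimension $N^{o(1)}$ that need linear size $N^{1-o(1)}$. Conforti, Di Summa and Faenza [CDF20] showed that a polynomial size description of a single lift-and-project step can need linearly many new variables.

General integer variables are less well understood. To represent a set of $N$ 0-1 points exactly one needs at least $\log_2N$ of them [LVZ22]. Optimization only requires the right convex hull, however, and then far fewer may suffice. The conditions $x\in[0,1]^n$, $\sum x_j=2z$, $z\in\mathbb Z$ give the hull of the $2^{n-1}$ even vectors. The lower bounds for this problem in [HWZ17, CWZ18, SSW23] concern linear formulations and rest on the flatness theorem. The general reduction of Cevallos, Weltge and Zenklusen [CWZ18] loses a factor $(1+q/\delta)^{O(q)}$ in size when it removes $q$ integer variables with error $\delta$.

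In this paper we determine the worst-case trade-off up to a polynomial factor. We construct mixed 0-1 sets of polynomial description for which every exact formulation with $q$ integer variables has size at least $2^{p-q}/p^{O(1)}$. The integer variables may be unbounded. The formulation may use linear matrix inequalities of any order, and arbitrary convex constraints on at most $p$ variables each. In particular, such a formulation of polynomial size needs $p-O(\log p)$ integer variables. For mixed integer linear and semidefinite relaxations in which every feasible point has a lift, the bound survives an inverse polynomial error in the optimal value.

Nearly the same holds for familiar problems. For fixed $\epsilon>0$, the bound $2^{(1-\epsilon)p-q}$ holds for facility location with $p$ facilities and polynomially many clients. It also holds for stable sets in certain graphs of polynomial size that become bipartite when $p$ nodes are deleted. For mixed integer linear formulations we prove it for 0-1 polynomials of degree four, and for degree two when the integer variables are 0-1. This raises the base for linear formulations of the cut polytope from $3/2$ to the optimal value 2. All our results concern formulations that are fixed before the objective is known.

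The main new step does not use flatness. We start from a signed combination of feasible points that violates a valid inequality. We then make it integral by adding points at which the inequality is tight, which preserves the violation. The integer point that we aim for is a centerpoint in the sense of Basu and Oertel [BO17]. It comes from Doignon's theorem [D73], whose constant $2^q$ is the only exponential loss. The signed combination is obtained by adapting the method of [LRS15] to set systems with small overlaps, in the spirit of [NW94].

Section 2 contains the general theory. Section 2.1 states the main theorem, Section 2.2 chooses the integer point, and Section 2.3 shows how to reach it.

Section 3 constructs the hard sets. Section 3.1 gives a lower bound for a class of polytopes, Section 3.2 supplies the signed combinations, and Section 3.3 completes the proof of the main theorem.

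Section 4 treats stable sets, facility location and polynomial 0-1 programs.

## 2 Formulations and Integrality

Let $K=\{v\in\mathbb R^n:\tilde Av\ge\tilde b\}$ be a nonempty polytope given by $m$ inequalities, among them $0\le v_j\le1$ for $j=1,\dots,p$. Define

$$K^0:=\{v\in K: v_j\in\{0,1\},\ j=1,\dots,p\}.$$

By a *system* we mean conditions on a real vector $u$ of the form

$$u\in E,\qquad A(u)\succeq0,\qquad g_i(u)\in C_i\ \ (i=1,\dots,s),\qquad z(u)\in\mathbb Z^q. \tag{1}$$

Here $E$ is an affine subspace, and $A$, $g_i$ and $z$ are affine maps. The values of $A$ are symmetric matrices of order $r\ge0$, and each $C_i$ is an arbitrary convex subset of $\mathbb R^d$. The system has $q$ *integer variables*, *width* $d$ and *size* $r+s$. We always assume $r+s\ge1$. Equations, continuous variables and large coefficients are free of charge.

Several matrix inequalities can be combined into a block diagonal one. A linear inequality can be written as a constraint $g_i(u)\in C_i$, or placed on the diagonal of $A$. Thus each of the cases $r=0$ and $s=0$ includes all mixed integer linear systems. Three-dimensional second order, exponential and power cones are constraints of width 3.

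A *formulation* of a polytope $P$ is a system together with an affine map $\pi$ such that $P$ is the convex hull of the images of the solutions. Every vertex of $P$ is then the image of a solution. By adding equations or composing maps, one obtains a formulation with the same parameters for any face or affine image of $P$.

### 2.1 The trade-off

**Proposition 2.1** [B79, BCC93] *For $0\le q\le p$, $\operatorname{conv}K^0$ has a linear formulation of size $2^{p-q}m$ with $q$ integer variables, all of them 0-1.*

The formulation has one copy of the constraints for each $\xi\in\{0,1\}^{p-q}$:

$$v=\sum_\xi v^\xi,\qquad \sum_\xi\lambda_\xi=1,\qquad \tilde Av^\xi\ge\lambda_\xi\tilde b,\qquad v^\xi_j=\xi_j\lambda_\xi\ \ (j\le p-q), \tag{2}$$

and $v_{p-q+1},\dots,v_p$ remain integer. Our main result is a converse.

**Theorem 2.2** *For every sufficiently large $p$ one can construct, in time $p^{O(1)}$, a polytope $K$ with $p$ 0-1 variables, $m=p^{O(1)}$ inequalities and coefficients $0,\pm1$, such that the following hold for all $q$.*

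*(i) Every formulation of $\operatorname{conv}K^0$ with $q$ integer variables and width at most $p$ has size at least $2^{p-q}/p^{46}$.*

*(ii) Consider a system with $s=0$, $q$ integer variables and size less than $2^{p-q}/p^{46}$. Let $\pi$ be an affine map under which every point of $K^0$ is the image of a solution. Then there are $c\in\{0,\pm1\}^n$ and a solution $u$ with*

$$c\,\pi(u)\le\min\{cv:v\in K^0\}-p^{-16}.$$

The proof is completed in Section 3.3. We have not tried to reduce the exponents. The factor $m$ in Proposition 2.1 is needed as well.

**Corollary 2.3** *For large $p$ and $0\le t\le p$ there is a mixed 0-1 set with $p$ 0-1 variables and $m$ inequalities, $2^t\le m\le2^tp^{O(1)}$, such that every formulation of its hull with $q$ integer variables and width at most $p$ has size at least $2^{p-q}m/p^{O(1)}$.*

*Proof.* Take the polytope of Theorem 2.2 for $p+t$, and apply (2) to $t$ of its 0-1 variables. The hull of the resulting mixed 0-1 set projects onto the original hull. Its formulations therefore have size at least $2^{p+t-q}/(2p)^{46}$. ∎

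### 2.2 Choosing an integer point

For the rest of Section 2, fix a system (1), a set $X$ of $N$ indices, a solution $u^x$ for each $x\in X$, and a positive integer $\Lambda$. We write $z^x=z(u^x)$, $A^x=A(u^x)$, and likewise for any other affine map. Put $\kappa:=(q+2)^2$.

Given $Y\subseteq X$, call $\zeta\in\mathbb R^q$ *deep* if every affine function $\varphi$ with $\varphi(\zeta)\ge0$ satisfies $\varphi(z^x)\ge0$ for more than $\Lambda$ indices $x\in Y$.

**Lemma 2.4** *Suppose that*

$$n_1:=\frac{|Y|}{(q+1)2^q}-(q+1)(\Lambda+1)>0.$$

*Then there are $z^*\in\mathbb Z^q$ and $Y_1\subseteq Y$, with $|Y_1|\ge n_1$, such that both points $z^*\pm(z^x-z^*)/\kappa$ are deep for every $x\in Y_1$.*

*Proof.* Doignon's theorem [D73] states that finitely many convex sets in $\mathbb R^q$ have a common integer point if any $2^q$ or fewer of them do. As in the centerpoint argument of [BO17], apply it to the sets

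$$\operatorname{conv}\{z^x:x\in Y\setminus B\},\qquad B\subseteq Y,\quad |B|<2^{-q}|Y|.$$

Any $2^q$ of these sets share one of the integer points $z^x$. Hence all of them contain some $z^*\in\mathbb Z^q$. Translate so that $z^*=0$.

As long as fewer than $2^{-q}|Y|$ indices have been used, Carathéodory's theorem gives a group of at most $q+1$ unused indices whose vectors have $0$ as a convex combination. We obtain at least $|Y|/((q+1)2^q)$ disjoint groups.

In each group choose a *leader* $x$ whose coefficient $\lambda$ is at least $1/(q+1)$. Either $z^x=0$, or the hull of the group contains $-\lambda z^x/(1-\lambda)$. In both cases,

$$tz^x\text{ lies in the hull of the group whenever }|t|\le1/(q+1). \tag{3}$$

Now select $q+1$ leaders whose vectors include a basis of maximum volume for the span of all the leaders' vectors. By Cramer's rule, each leader's vector $z^x$ is a combination of the selected ones with coefficients in $[-1,1]$. Since $\kappa\ge(q+1)^2$, each of the points $\pm z^x/\kappa$ is an average of $q+1$ points of the form (3). It therefore lies in the hull of the union of the selected groups.

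Set the selected groups aside and repeat with the other leaders, $\Lambda+1$ times in all. Let $Y_1$ be the set of leaders that remain. For $x\in Y_1$, the points $\pm z^x/\kappa$ lie in the hulls of $\Lambda+1$ disjoint subfamilies of $(z^{x'})_{x'\in Y}$. Hence they are deep. ∎

### 2.3 Restoring integrality

A *test set* is a subset of $X$ of one of the forms

$$\{x:\varphi(z^x)\ge0\}\qquad\text{or}\qquad\{x:z^x\in L,\ g_i^x\notin L'\}.$$

Here $\varphi$ is an affine function, and $L\subseteq\mathbb R^q$, $L'\subseteq\mathbb R^d$ are affine subspaces, possibly empty.

Sauer's lemma [S72] states that a family of more than $\sum_{j<h}\binom Nj$ subsets of an $N$-set *shatters* some $h$-set, that is, induces all of its subsets. Halfspaces in $\mathbb R^q$ shatter no $q+2$ points, so there are at most $(N+1)^{q+1}$ test sets of the first form. The set $\{x:z^x\in L\}$ is determined by at most $q+1$ of its members, and similarly for $L'$. Hence the number of test sets is at most

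$$(s+1)(N+1)^{q+d+2}. \tag{4}$$

The next theorem concerns inequalities whose tight points meet all large test sets. For such an inequality, a violation that respects the matrix constraint can be repaired to respect all the constraints.

**Theorem 2.5** *Let $Y\subseteq X$, and suppose that $n_0:=n_1-(d+1)s\Lambda>0$. There is a set $Y'\subseteq Y$, with $|Y'|\ge n_0$, that has the following property.*

*Let $f$ be an affine function of $u$ such that $Z:=\{x\in X:f^x=0\}$ meets every test set with more than $\Lambda$ elements in $Y$. Let $w\in\mathbb R^{Y'}$ satisfy*

$$\sum_{x\in Y'}w_xA^x\succeq0,\qquad\sum_{x\in Y'}w_xf^x<0.$$

*Then (1) has a solution $u$ with $f(u)<0$. If $s=0$, it has one with*

$$f(u)\le\frac{\sum_xw_xf^x}{(\kappa+1)\sum_x|w_x|}. \tag{5}$$

*Proof.* Construct $Y'$ as follows.

0. *Take $z^*$ and $Y_1$ from Lemma 2.4, and set $Y':=Y_1$.*
1. *Look for an index $i$ and an affine subspace $L'$ such that between 1 and $\Lambda$ indices $x\in Y'$ have $g_i^x\notin L'$. If there are none, stop.*
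2. *Delete these indices from $Y'$ and return to Step 1.*

Each deletion lowers the dimension of $\operatorname{aff}\{g_i^x:x\in Y'\}$. Step 2 is therefore executed at most $(d+1)s$ times, and $|Y'|\ge n_0$.

Now let $f$ and $w$ be given, and put $Q:=\operatorname{conv}\{u^x:x\in Z\}$. Every point of $Q$ satisfies $f=0$ and all conditions of (1) except possibly integrality. Moreover, $z(Q)$ contains every deep point. Otherwise a separating affine function would define a test set that misses $Z$ and has more than $\Lambda$ elements in $Y$.

*(i) The case $s=0$.* For each $x\in Y'$ with $w_x\ne0$, choose $\hat u^x\in Q$ such that

$$z(\hat u^x)=z^*-\operatorname{sign}(w_x)(z^x-z^*)/\kappa.$$

Summing over these $x$, define

$$u:=\frac{\sum_x(w_xu^x+\kappa|w_x|\hat u^x)}{\sum_x(w_x+\kappa|w_x|)}.$$

This is an affine combination of points of $E$. Its denominator is positive and at most $(\kappa+1)\sum|w_x|$. We have $A(u)\succeq0$ and $z(u)=z^*$, and (5) follows from $f(\hat u^x)=0$.

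*(ii) The case $s\ge1$.* Define

$$L:=z^*+\operatorname{span}\{z^x-z^*:x\in Y'\},\qquad Z':=\{x\in Z:z^x\in L\},\qquad L_i:=\operatorname{aff}\{g_i^x:x\in Z'\}.$$

The test set $\{x:z^x\in L,\ g_i^x\notin L_i\}$ misses $Z$, so it has at most $\Lambda$ elements in $Y'$. By the stopping rule it has none. Thus $g_i^x\in L_i$ for all $x\in Y'$, and in particular $Z'\neq\emptyset$.

For large $T$ let

$$\tilde u:=\frac{\sum_{x\in Y'}w_xu^x+T\sum_{x\in Z'}u^x}{\sum_{x\in Y'}w_x+T|Z'|}.$$

Then $\tilde u\in E$, $A(\tilde u)\succeq0$, $f(\tilde u)<0$, $z(\tilde u)\in L$ and $g_i(\tilde u)\in L_i$. As $T\to\infty$, $g_i(\tilde u)$ tends to the average of the points $g_i^x$, $x\in Z'$. This average lies in the relative interior of their convex hull, which is contained in $C_i$. So we can fix $T$ with $g_i(\tilde u)\in C_i$ for all $i$.

Since $z(Q)$ contains $z^*\pm(z^x-z^*)/\kappa$ for every $x\in Y'$, it contains a neighborhood of $z^*$ in $L$. Choose $\delta>0$ and $u'\in Q$ with $z(u')=z^*-\delta(z(\tilde u)-z^*)$. The point $u:=(\delta\tilde u+u')/(1+\delta)$ satisfies all the convex constraints, as well as $z(u)=z^*$ and $f(u)<0$. ∎

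## 3 A Class of Hard Polytopes

### 3.1 Scattered families

Throughout this section $k$ is a sufficiently large odd integer. Let $\mathcal S=(S_x)_{x\in X}$ be a family of $k$-element subsets of a finite set $V$. We call it *$\Lambda$-scattered* if, for every $U\subseteq V$ with $|U|\le k^4$, at most $\Lambda$ indices $x$ satisfy $|S_x\cap U|>\sqrt k$.

Let $\chi_x$ be the incidence vector of $S_x$, and define

$$P(\mathcal S):=\operatorname{conv}\{\chi_x\chi_x^T:x\in X\}.$$

Each $\chi_x\chi_x^T$ is a 0-1 point, and hence a vertex. For $\sigma\in\{-1,1\}^V$ put $\ell_x(\sigma):=\sum_{v\in S_x}\sigma_v$. This number is odd, so the inequality $\sigma^TM\sigma\ge1$ holds for all $M\in P(\mathcal S)$.

**Theorem 3.1** *Let $\mathcal S$ be $\Lambda$-scattered, with $N=|X|\le2^k$. Consider a system of width at most $k$ and an affine map $\pi$ such that each $\chi_x\chi_x^T$ is the image of a solution. If*

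$$2^q(r+s+1)\,k^5\Lambda\le N, \tag{6}$$

*then there are $\sigma\in\{-1,1\}^V$ and a solution $u$ with $\sigma^T\pi(u)\sigma<1$. If $s=0$, they can be chosen with $\sigma^T\pi(u)\sigma\le1-k^{-3}$. In particular, no formulation of $P(\mathcal S)$ of width at most $k$ satisfies (6).*

Two lemmas provide the hypotheses of Theorem 2.5. In both, $\sigma$ is uniformly random.

**Lemma 3.2** *There is an absolute constant $c_0>0$ such that every $R\subseteq X$ with $|R|>\Lambda$ satisfies*

$$\Pr[\ell_x\ne1\text{ for all }x\in R]\le\exp(-c_0k^{5/2}).$$

*Proof.* Choose $k^3$ members of $R$ in turn, so that each new set $S_x$ meets the union $U$ of the earlier ones in at most $\sqrt k$ elements. This is possible because $|U|\le k^4$ and $|R|>\Lambda$.

Given the signs on $U$, $\ell_x$ is an integer of absolute value at most $\sqrt k$ plus a sum of between $k-\sqrt k$ and $k$ fresh signs. The total is always odd. By Stirling's formula it equals 1 with conditional probability at least $c_0/\sqrt k$. The probability in the lemma is therefore at most $(1-c_0/\sqrt k)^{k^3}$. ∎

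**Lemma 3.3** *Let $Y'\subseteq X$ have $\nu\ge512k^3\Lambda(r+1)$ elements, and let $A^x$, $x\in Y'$, be positive semidefinite of order $r$. There are functions $w_x(\sigma)$, with $|w_x|\le2\sqrt k$, such that*

$$\mathbb E\Big[\frac1\nu\sum_{x\in Y'}w_x(\ell_x^2-1)\Big]\le-\frac14,\qquad\Pr\Big[\sum_{x\in Y'}w_xA^x\not\succeq0\Big]\le r\exp(-k^{3/2}/8).$$

This lemma is proved in Section 3.2.

*Proof of Theorem 3.1.* Choose solutions $u^x$ with $\pi(u^x)=\chi_x\chi_x^T$. By (6), $q\le k$ and $r+s+1\le2^k$. In Theorem 2.5 with $Y=X$ we have

$$n_0\ge\frac{k^5\Lambda(r+s+1)}{k+1}-(k+1)(s+2)\Lambda\ge512k^3\Lambda(r+1).$$

So Lemma 3.3 applies to the set $Y'$, which does not depend on $\sigma$.

Let $f(u):=\sigma^T\pi(u)\sigma-1$, so that $f^x=\ell_x^2-1$, and let $\Phi:=\nu^{-1}\sum_{Y'}w_xf^x$. Since $\mathbb E\Phi\le-1/4$ and $\Phi\ge-2k^{5/2}$, the event $\Phi\le-1/8$ has probability at least $1/(16k^{5/2})$.

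By (4) there are $\exp(O(k^2))$ test sets. By Lemma 3.2, the probability that $\{x:f^x=0\}$ misses one with more than $\Lambda$ elements is at most $\exp(O(k^2)-c_0k^{5/2})$. The probability that $\sum w_xA^x\not\succeq0$ is at most $2^k\exp(-k^{3/2}/8)$. For large $k$ these two bounds add up to less than $1/(16k^{5/2})$.

Hence some $\sigma$ satisfies all hypotheses of Theorem 2.5, with $\Phi\le-1/8$. We obtain a solution with $f(u)<0$. If $s=0$, then (5) gives

$$f(u)\le-\frac1{16\sqrt k\,((k+2)^2+1)}\le-k^{-3}.\qquad∎$$

### 3.2 Signed combinations of semidefinite matrices

We use the knapsack pseudo-density of [G01, LRS15]. If $\tau\in\{-1,1\}^k$ has $j$ entries equal to 1, define

$$D(\tau):=2^k\binom kj^{-1}\prod_{0\le i\le k,\ i\ne j}\frac{k/2-i}{j-i}.$$

By Lagrange interpolation, $\mathbb E[D\,\psi(j)]=\psi(k/2)$ for every polynomial $\psi$ of degree at most $k$. Hence

$$\mathbb E[D]=1,\qquad\mathbb E\big[D\,(\tau_1+\dots+\tau_k)^2\big]=0. \tag{7}$$

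Evaluating the product gives

$$|D(\tau)|=\frac{k!!}{(k-1)!!\,|k-2j|}\le\sqrt k,$$

because $(k!!/(k-1)!!)^2=k\prod_{i=2,4,\dots,k-1}(1-i^{-2})$.

The functional $h\mapsto\mathbb E[Dh]$ sends $\prod_{i\in I}\frac{1+\tau_i}2$ to $\binom{k/2}{|I|}/\binom k{|I|}$. Grigoriev [G01] proved that this functional satisfies

$$\mathbb E[Dh^2]\ge0\quad\text{for every polynomial $h$ of degree less than }k/2. \tag{8}$$

The matrix $F$ below, and the splitting into low and high degrees, follow [LRS15]. Using a scattered family, and discarding matrices of large trace, makes the error depend only on $r\Lambda/\nu$.

*Proof of Lemma 3.3.* Restrict all matrices to the range of $\sum A^x$ and change basis. We may then assume $\nu^{-1}\sum_{Y'}A^x=I$; the order $r$ can only decrease. By Markov's inequality, the set $G:=\{x\in Y':\operatorname{tr}A^x\le2r\}$ has at least $\nu/2$ elements.

Let $D_x$ be $D$ evaluated at the signs on $S_x$. Define

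$$w_x:=\frac1{4k}+D_x\quad(x\in G),\qquad w_x:=\frac1{4k}\quad(x\notin G).$$

By (7), the expectation in the lemma equals $(k-1)/(4k)-|G|/\nu\le-1/4$. If $r=0$ we are done. Otherwise put

$$F(\sigma):=\frac1\nu\sum_{x\in G}D_xA^x,\qquad B:=I-\frac F{\sqrt k},\qquad\gamma:=\frac1{4k^{3/2}},\qquad t:=k^3.$$

Then $B\succeq0$, and $\sum w_xA^x\succeq0$ if and only if $B\preceq(1+\gamma)I$.

**Claim.** $\mathbb E\operatorname{tr}B^{2t+1}\le(1+\gamma/2)\,\mathbb E\operatorname{tr}B^{2t}$.

*Proof.* Let $M:=B^t$ and $\mu:=\mathbb E\|M\|^2=\mathbb E\operatorname{tr}B^{2t}$, where $\|\cdot\|$ is the Frobenius norm. The entries of $B$ have degree at most $k$ in $\sigma$, so

$$M=\sum_{|U|\le k^4}\hat M(U)\prod_{v\in U}\sigma_v.$$

Let $H_x$ be the sum of the terms with $|U\cap S_x|>\sqrt k$. With $R_x:=(A^x)^{1/2}$, define $a_x,b_x\ge0$ by

$$a_x^2:=\mathbb E\|R_xM\|^2,\qquad b_x^2:=\mathbb E\|R_xH_x\|^2.$$

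The normalization gives $\nu^{-1}\sum_Ga_x^2\le\mu$. Each $U$ occurs in at most $\Lambda$ of the sums $H_x$, so Parseval's identity gives

$$\frac1\nu\sum_{x\in G}b_x^2\le\frac{2r}\nu\sum_{x\in G}\mathbb E\|H_x\|^2\le\frac{2r\Lambda}\nu\,\mu\le\frac{\gamma^2}{16}\,\mu.$$

When the signs outside $S_x$ are fixed, the entries of $R_x(M-H_x)$ have degree at most $\sqrt k$. By (8),

$$\mathbb E\big[D_x\|R_x(M-H_x)\|^2\big]\ge0.$$

Parseval's identity also gives $\mathbb E\|R_x(M-H_x)\|^2\le a_x^2$. By the triangle and Cauchy–Schwarz inequalities,

$$\mathbb E\,\Big|\,\|R_xM\|^2-\|R_x(M-H_x)\|^2\Big|\le2a_xb_x.$$

Therefore $\mathbb E[D_x\|R_xM\|^2]\ge-2\sqrt k\,a_xb_x$. It follows that

$$\mathbb E\operatorname{tr}B^{2t+1}=\mu-\frac1{\nu\sqrt k}\sum_{x\in G}\mathbb E\big[D_x\|R_xM\|^2\big]\le\mu+\frac2\nu\sum_{x\in G}a_xb_x\le\Big(1+\frac\gamma2\Big)\mu.\qquad∎$$

Let $\xi\ge0$ be a uniformly chosen eigenvalue of $B(\sigma)$. By Jensen's inequality, $\mathbb E\xi^{2t+1}\ge(\mathbb E\xi^{2t})^{1+1/(2t)}$. The Claim then gives $\mathbb E\xi^{2t}\le(1+\gamma/2)^{2t}$. By Markov's inequality,

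$$\Pr[B\not\preceq(1+\gamma)I]\le r\Big(\frac{1+\gamma/2}{1+\gamma}\Big)^{2t}\le re^{-\gamma t/2}=r\exp(-k^{3/2}/8).\qquad∎$$

### 3.3 An explicit mixed 0-1 set

We need the following theorem of Guruswami, Umans and Vadhan.

**Theorem 3.4** [GUV09] *Let $\theta$ be an irreducible polynomial of degree $p$ over $\mathbb F_k$, and let $h,e$ be positive integers. For a polynomial $\phi$ of degree less than $p$, put $\phi_i:=\phi^{h^i}\bmod\theta$ and*

$$S_\phi:=\{(a,\phi_0(a),\dots,\phi_{e-1}(a)):a\in\mathbb F_k\}.$$

*For any $\rho\le h^e$ distinct polynomials $\phi$, the union of the sets $S_\phi$ has at least $\rho\,(k-(p-1)(h-1)e)$ elements.*

*Proof of Theorem 2.2.* Choose a prime $k$ between $p^5$ and $2p^5$, and take $h=p$, $e=21$. A suitable $\theta$ can be found in time polynomial in $p$ and $k$ [Sh90]. For $x\in X:=\{0,1\}^p$, let $S_x:=S_\phi$, where $\phi$ has coefficient vector $x$. These are $k$-element subsets of $V:=\mathbb F_k^{22}$.

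The family is $k^4$-scattered. Indeed, suppose that $\rho=k^4$ of its members each meet a set $U$, $|U|\le k^4$, in more than $\sqrt k$ elements. For large $p$ we have $\rho\le h^e$ and $(p-1)(h-1)e\le\sqrt k/2$. Theorem 3.4 gives

$$\rho\,(k-\sqrt k/2)\le k^4+\rho\,(k-\sqrt k),$$

which is false for $k>4$.

The map $x\mapsto\chi_x\chi_x^T$ is computable in polynomial time. We can thus construct a circuit of polynomial size for it, with AND and NOT gates and a separate output gate for each entry. Let $K$ have the 0-1 variables $x_1,\dots,x_p$, with their bounds, and one continuous variable $y$ per gate. For a NOT gate with input $a$, impose $y=1-a$. For an AND gate with inputs $a,b$, impose

$$y\ge0,\qquad y\le a,\qquad y\le b,\qquad y\ge a+b-1.$$

For $x\in\{0,1\}^p$, every variable is forced to the value of its gate. Hence $\operatorname{conv}K^0$ projects onto $P(\mathcal S)$.

Suppose that $r+s<2^{p-q}/p^{46}$. Since $r+s+1\le2(r+s)$ and $k^5\Lambda=k^9\le512p^{45}$, condition (6) holds for large $p$. Theorem 3.1 now gives (i). It also gives (ii), with the coefficients $\sigma_v\sigma_{v'}$ on the output gates, because $k^{-3}\ge p^{-16}$. ∎

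## 4 Applications

### 4.1 Families defined by few variables

Let $\mathcal T$ be a family of subsets of $\{1,\dots,p\}$. To $x\in\{0,1\}^p$ associate the 0-1 vector indexed by the pairs $(T,a)$, $T\in\mathcal T$, $a\in\{0,1\}^T$, whose entry is 1 exactly when $x_T=a$. Let $M(\mathcal T)$ be the convex hull of these vectors.

**Proposition 4.1** *Fix $0<\epsilon<1/2$. For large $p$ there is a family $\mathcal T$ of $O(p^6)$ sets, each with $O(\epsilon^{-2}\log p)$ elements, such that every formulation of $M(\mathcal T)$ with $q$ integer variables and width at most $p^3$ has size at least $2^{(1-2\epsilon)p-q}$.*

*Proof.* Let $k$ be the odd number in $\{p^3,p^3+1\}$, and let $\omega:=\lceil8\epsilon^{-2}\log_2(k^4+1)\rceil$. Choose $\omega$-element subsets $T_1,\dots,T_k$ of $\{1,\dots,p\}$ independently and uniformly.

For a fixed set $J$ of at least $\epsilon p/2$ coordinates, the Chernoff bound for sampling without replacement gives

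$$\Pr[\,|T_i\cap J|<\epsilon\omega/4\,]\le e^{-\epsilon\omega/16}\le\frac1{2k}.$$

This event occurs for $\sqrt k$ or more indices $i$ with probability at most $2^{-\sqrt k}<2^{-p}$. We can therefore fix the $T_i$ so that, for every such $J$, it occurs for fewer than $\sqrt k$ indices.

Put $S_x:=\{(i,x_{T_i}):i=1,\dots,k\}$. Suppose that $|U|\le k^4$ and $|S_x\cap U|>\sqrt k$. We determine $x$ by naming elements of $S_x\cap U$ one at a time. While at least $\epsilon p/2$ coordinates are undetermined, one of these elements determines at least $\epsilon\omega/4$ of them. Thus $x$ is specified by at most $4p/(\epsilon\omega)$ elements of $U$ and fewer than $\epsilon p/2$ further bits. The number of such $x$ is at most

$$(k^4+1)^{4p/(\epsilon\omega)}\,2^{\epsilon p/2}\le2^{\epsilon p}.$$

So $\mathcal S$ is $\lceil2^{\epsilon p}\rceil$-scattered. Let $\mathcal T$ consist of the sets $T_i\cup T_j$. Each entry of $\chi_x\chi_x^T$ is a function of $x_T$ for some $T\in\mathcal T$, so $P(\mathcal S)$ is a linear image of $M(\mathcal T)$. The result follows from Theorem 3.1. ∎

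### 4.2 Stable sets and facility location

Suppose that a graph becomes bipartite when $p$ nodes are deleted. Its stable set polytope is then obtained from the edge inequalities and the bounds by imposing integrality on these $p$ nodes only. Likewise, in the uncapacitated facility location problem

$$\sum_iy_{ij}=1,\qquad0\le y_{ij}\le x_i,\qquad x\in\{0,1\}^p, \tag{9}$$

only the facility variables are integer. Proposition 2.1 applies to both, and it is nearly optimal for both.

**Theorem 4.2** *Fix $\epsilon>0$. There is a constant $C$ such that, for large $p$, every formulation of either of the following polytopes with $q$ integer variables and width at most $p$ has size at least $2^{(1-\epsilon)p-q}$:*

*(i) the stable set polytope of a certain graph with at most $p^C$ nodes, which becomes a disjoint union of stars when $p$ nodes are deleted;*

*(ii) the convex hull of (9) with $p$ facilities and at least $p^C$ clients.*

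*Proof.* In each case we find a face that maps onto a polytope of Proposition 4.1, applied with a sufficiently small $\epsilon'$ in place of $\epsilon$.

(i) Start with pairwise nonadjacent nodes $1,\dots,p$, whose variables form the vector $x$. Add a node $c$ for each pair $(T,a)$. For $j\in T$ with $a_j=0$, join $c$ to $j$. For $j\in T$ with $a_j=1$, add a new node $c_j$ adjacent to $c$ and $j$. Deleting $1,\dots,p$ leaves disjoint stars.

Consider the face on which the edge inequalities of all pairs $\{j,c_j\}$ are tight. A stable set on this face can contain $(T,a)$ only if $x_T=a$. It therefore contains at most one such node for each $T$. Pass to the subface on which it contains exactly one. There the variable of $(T,a)$ indicates whether $x_T=a$, and every $x\in\{0,1\}^p$ occurs. This subface projects onto $M(\mathcal T)$.

(ii) Fix an even $g$ such that $g':=\lfloor\log_2\binom g{g/2}\rfloor\ge(1-\epsilon')g$. Form $\lfloor p/g\rfloor$ disjoint groups of $g$ facilities. For each group, fix a map from its subsets of size $g/2$ onto $\{0,1\}^{g'}$. A vector $x$ that closes half of every group then encodes a string $x'$ of $p':=g'\lfloor p/g\rfloor$ bits. Take $\mathcal T$ from Proposition 4.1 for $p'$.

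For each set $B$ of facilities used below, reserve a client $j$ and put $\eta_B:=\sum_{i\notin B}y_{ij}$. The vertices of the polytope are 0-1 points, and $\eta_B=1$ whenever all of $B$ is closed. For any $x\ne0$, the clients can be assigned so that $\eta_B=0$ for all other sets $B$.

If $\beta=\sum_{i\in\Gamma}(1-x_i)$ facilities of a group $\Gamma$ are closed, then

$$2\sum_{B\subseteq\Gamma,\ |B|=2}\eta_B+(1-g)\beta+g^2/4\ \ge\ (\beta-g/2)^2\ \ge\ 0.$$

The left side is affine. Consider the face on which it vanishes for all groups. Every vertex of this face closes half of each group.

For $T\in\mathcal T$, let $\mathcal B_T$ consist of the sets formed by taking half of each group that encodes a bit of $T$. There are at most $2^{g|T|}=p^{O(1)}$ of them. At each vertex of the face exactly one of them is entirely closed, so $\sum_{B\in\mathcal B_T}\eta_B\ge1$. On the subface where all these inequalities are tight, the $\eta_B$ indicate which set is closed, and suitable sums of them indicate whether $x'_T=a$. Every string $x'$ occurs. This subface therefore maps onto $M(\mathcal T)$. ∎

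### 4.3 Polynomial 0-1 programs

Let $P_e$ be the convex hull of the vectors $(\prod_{j\in T}x_j)_{1\le|T|\le e}$, $x\in\{0,1\}^p$. For fixed $e$, the usual linearization of products presents $P_e$ as the hull of a mixed 0-1 set with $p$ 0-1 variables and $O(p^e)$ inequalities. The polytope $P_2$ is linearly isomorphic to the cut polytope on $p+1$ nodes.

**Theorem 4.3** *Fix $\epsilon>0$ and an integer $d_0$. For large $p$, the following formulations with $r=0$ and $q$ integer variables have size at least $2^{(1-\epsilon)p-q}$:*

*(i) every formulation of $P_4$ of width at most $p$;*

*(ii) every formulation of $P_2$ of width at most $d_0$ whose integer variables are 0-1.*

**Corollary 4.4** *The smallest linear extended formulation of the cut polytope on $n$ nodes has $2^{n-o(n)}$ inequalities.*

The corollary follows from (ii) with $q=0$, together with the trivial upper bound $2^{n-1}$. For the theorem we replace Lemma 3.2 by a comparison of two nearby level sets.

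**Lemma 4.5** *Let $e\in\{1,2\}$ and $\epsilon,\alpha>0$. There are positive integers $W$ and $\Delta$ such that the following holds for large $p$ and every $R\subseteq\{0,1\}^p$. Let*

$$\ell(x):=\sum_{|T|=e}c_T\prod_{j\in T}x_j,$$

*with independent uniform coefficients $c_T\in\{1,\dots,W\}$. Call $\ell$ bad for $R$ if, for some integer $b$, it takes the value $b+\Delta$ at more than $2^{\epsilon p}$ points of $R$ and the value $b$ at none. Then $\ell$ is bad for $R$ with probability at most $2^{-\alpha p^e}$.*

*Proof.* Choose $\delta>0$ so that $h:=\lceil\delta p\rceil$ satisfies $2h\le p$ and $\sum_{j<2h}\binom pj\le2^{\epsilon p}$ for large $p$. Choose $W$ with $\delta^e\log_2W\ge\alpha+2$, and put $\Delta:=W!$.

If $\ell$ is bad, then by Sauer's lemma the set $\{x\in R:\ell(x)=b+\Delta\}$ shatters a set $I$ of $2h$ coordinates. There are at most $(Wp^e+1)2^p$ possible pairs $(b,I)$. Fix one, and split $I$ into halves $I_1,I_2$.

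We single out $h^{e-1}$ *rows* of $h$ coefficients each. For $e=1$ the only row is $(c_{\{j\}})_{j\in I_2}$. For $e=2$ the rows are $(c_{\{i,j\}})_{j\in I_2}$, $i\in I_1$. Fix all coefficients outside the rows. Let $\ell,\ell'$ be two completions that are bad with this pair $(b,I)$.

No row of $c-c'$ has a set $J\subseteq I_2$ of entries with sum $\Delta$. Otherwise, by shattering, there is $x\in R$ with $\ell(x)=b+\Delta$ whose ones in $I$ are exactly $J$, together with the row index $i$ when $e=2$. Then $\ell'(x)=b$, a contradiction. Exchanging $\ell$ and $\ell'$ excludes the sum $-\Delta$.

Every nonzero entry of $c-c'$ divides $\Delta$. So each nonzero value occurs fewer than $\Delta$ times in a row, and each row has at most $2W\Delta$ nonzero entries. Of the $W^{h^e}$ completions, at most $(hW+1)^{2W\Delta h^{e-1}}$ are therefore bad with the pair $(b,I)$. The total probability is at most

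$$2^{p+O(p^{e-1}\log p)}\,W^{-h^e}\le2^{-\alpha p^e}.\qquad∎$$

*Proof of Theorem 4.3.* We may assume $q\le p$ and $s<2^p$. For each $x\in\{0,1\}^p$ choose a solution $u^x$ that maps to the corresponding vertex. Put $\Lambda:=\lceil2^{\epsilon p/2}\rceil$.

(i) Take $X=\{0,1\}^p$. By (4) there are at most $2^{3p^2}$ test sets. Lemma 4.5, with $e=2$, $\alpha=4$ and $\epsilon/2$, gives an $\ell$ that is bad for none of them.

Let $Y$ be a largest level set of $\ell$ in $X$, say at level $b+\Delta$. Then $|Y|\ge2^p/(Wp^2+1)$. The polynomial $(\ell-b)^2$ has degree at most four, so it defines an affine function $f$ that is nonnegative at all solutions. By the choice of $\ell$, the set $\{x:f^x=0\}$ meets every test set with more than $\Lambda$ elements in $Y$.

Suppose that $n_0>0$ in Theorem 2.5. Since $r=0$ and $f^x=\Delta^2$ on $Y$, the weights $w_x=-1$ give a solution with $f(u)<0$. This is impossible. Hence

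$$\frac{2^{p-q}}{(Wp^2+1)(q+1)}\le(q+1)(\Lambda+1)+(p+1)s\Lambda.$$

As $s\ge1$, this gives $s\ge2^{(1-\epsilon)p-q}$ for large $p$.

(ii) Some $\zeta\in\{0,1\}^q$ equals $z^x$ for all $x$ in a set $X$ of at least $2^{p-q}$ points. Replace the integrality conditions by the equations $z(u)=\zeta$. The new system has no integer variables, so by (4) it has at most $2^{(d_0+4)p}$ test sets. Repeat the argument of (i) for this system and this $X$, with $e=1$ and $\alpha=d_0+5$. Now $(\ell-b)^2$ is quadratic, and we obtain

$$\frac{2^{p-q}}{Wp+1}\le\Lambda+1+(d_0+1)s\Lambda.$$

The bound follows as before. ∎

Theorem 4.3 leaves two questions open. The inequalities in its proof follow from a matrix inequality of polynomial order, so other inequalities would be needed to remove the assumption $r=0$. We also do not know whether part (ii) holds for general integer variables, since for $e=1$ the probability in Lemma 4.5 is too large to cover all the test sets. Theorems 2.2 and 4.2 have neither restriction.
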